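# Limits of Exact $L_p$ Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Unconditional lower bounds are given for determining $L_p$ isotonic regressions exactly, $1<p<\infty$. All hold on linear orders. For real data, algorithms may use real constants, arithmetic, comparisons, exp, log, and roots of polynomials. The level sets can be found in a number of steps independent of the data iff $p$ is rational; for irrational $p$ this fails with 6 vertices. If $p-1=a/b$ in lowest terms, $n\ge3$ and $d\ge4$, then the regression values on $n$ vertices can be found in this way, using polynomials of degree at most $d$, iff $d\ge ab^{n-2}$. For data values in $\{0,\ldots,D\}$ and weights in $\{1,\ldots,W\}$, $O(\log nDW)$ bits always separate the regression values iff $p$ is an integer. For every other $p$, $\Omega(n\log D)$ bits can be needed when $D\ge n^3$. If the number of distinct data values is fixed then $O(\log nDW)$ bits suffice for almost every $p$, but not for all $p$.

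**Keywords** Isotonic regression · $L_p$ mean · Partitioning · Lower bound · Root separation

## 1 Introduction

Let $G$ be a directed acyclic graph (DAG) with vertices $v_1,\ldots,v_n$, where $v_i$ has a data value $y_i$ and a weight $w_i>0$. A function $\mathbf z$ is *isotonic* if $z_i\le z_j$ whenever there is a path from $v_i$ to $v_j$. For $1<p<\infty$, the *$L_p$ isotonic regression* is the unique isotonic function minimizing $\sum_i w_i|y_i-z_i|^p$. Its *level sets* are the maximal connected sets on which it is constant. Its *gap* is the smallest difference between two unequal regression values.

Throughout, $s=p-1$. The value on a level set is the *$L_p$ mean* of the data in that set, i.e., the zero of the strictly increasing function

$$F(t)=\sum_j w_j\,\mathrm{sgn}(t-y_j)\,|t-y_j|^s. \tag{1}$$

Stout [18] finds $L_p$ regressions by partitioning. Each stage selects a value $C$ for each piece of $G$, and splits the piece into parts with regression values $\le C$ and $\ge C$. His "semi-exact" algorithms have a data-dependent term $\mathcal T_p$ in their time, which is 0 for $p=2,3,4,5$. For constrained data he bounds the gap from below, so that bisection identifies the level sets in logarithmically many stages. He notes that the form of the $L_p$ mean makes it difficult to enlarge the range of data values. Table 1 lists these exact results.

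**Table 1** Exact results in [18]. In the last two rows weights are in $\{1,\ldots,W\}$

| Data values | Result | Metrics |
|---|---|---|
| real | time independent of the data | $p=2,3,4,5$ |
| $\{0,\ldots,D\}$ | $O(\log nDW)$ stages | $p=2$ |
| $\{0,1\}$ | $O(\log nW)$ stages | all $p$ |

Later algorithms for arbitrary DAGs are much faster [8, 13, 19], but for general $p$ they produce approximations. Here we determine how far each row of Table 1 can be extended.

The closest earlier lower bounds concern the values of a solution. Hochbaum [10] showed that nonlinear allocation problems have no strongly polynomial algorithm in the algebraic tree model. Galois theory was used to rule out radicals for the Weber problem by Bajaj [3], and roots of bounded degree for graph drawing by Bannister et al. [4]. That some transcendental equations have no elementary solution is classical [16].

Such results leave open the possibility of finding the level sets, since two means can often be compared without computing either. Section 3 rules this out for every irrational $p$, in the model given in Sect. 2. Section 4 finds the exact degree needed to compute the values when $p$ is rational.

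Section 5 concerns constrained data. For $p=3/2$ the gap is related to the precision needed to compare sums of square roots, where lower bounds are known [15]. For arbitrary real $p$ the linear independence of the relevant powers of integers is not known, and a substitute is developed.

## 2 Elementary Algorithms

Given nonempty lists $A$ and $B$ of weighted values, let $AB$ denote the data on a linear order consisting of $A$ in nonincreasing order followed by $B$ in nonincreasing order.

**Lemma 2.1** *If $\mathrm{mean}(A)<\mathrm{mean}(B)$ then the regression of $AB$ has the two level sets $A$ and $B$. Otherwise it is constant.*

*Proof* If $y_i\ge y_{i+1}$ and $z_i<z_{i+1}$, then $z_i<y_i$ or $z_{i+1}>y_{i+1}$, and a small change reduces the error. Hence the regression is constant on $A$ and on $B$. If the two constants differ they must be the means. If the means are in increasing order they are the optimal constants. □

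An *elementary algorithm* for a given $p$ and DAG is a computation tree, possibly infinite, whose inputs are the data. Each step does one of the following:

- loads an arbitrary real constant,
- applies $+,-,\times,\div,\exp$ or $\log$ to earlier results,
- selects the $j$th smallest distinct real root of a nonzero polynomial whose coefficients are earlier results,
- branches on the sign of an earlier result.

Thus arbitrary powers take constant time, but there is no floor function. A discrete answer, such as the list of level sets, is determined by the leaf reached. The algorithm has *degree $d$* if all polynomials solved have degree $\le d$. It is *bounded* if the number of steps has a bound independent of the data. The algorithms in the first row of Table 1 are bounded and have degree 4.

Let $x$ be a list of inputs that vary over a connected open set $U$, with the other inputs fixed. Call $U$ *regular for $i$ steps* if the first $i$ steps follow the same path throughout $U$ and their results $\theta_1,\ldots,\theta_i$ are analytic on $U$ (a branch has result 0). Then $R_i=\mathbb C[x,\theta_1,\ldots,\theta_i]$ is an integral domain of functions on $U$. Let $K_i$ be its field of fractions.

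**Lemma 2.2** *Suppose $U$ is regular for $i$ steps of a correct algorithm that has not halted. There is a nonzero $f\in R_i$ such that every point of $U$ where $f\ne0$ has a neighborhood that is regular for $i+1$ steps.*

*Proof* For a division, logarithm or branch, let $f$ be the divisor, argument or tested value. If a tested value is identically 0, take $f=1$.

For a root of $P\in K_i[z]$, let $Q$ be the monic squarefree part of $P$. Away from the zeros of the leading coefficient of $P$ and of finitely many denominators, $P$ and $Q$ have the same roots. Where the discriminant of $Q$ is also nonzero, the real roots are analytic and their number is locally constant. Let $f$ be the product of the numerators and denominators involved.

For the other steps take $f=1$. □

We write $\mathrm{tr}$ for transcendence degree over $\mathbb C$. Functions are *independent modulo constants* if no nontrivial rational linear combination of them is constant.

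**Theorem 2.3** (Ax [2]) *If $f_1,\ldots,f_r$, $r\ge1$, are analytic on an interval and independent modulo constants, then $\mathrm{tr}\,\mathbb C(f_1,\ldots,f_r,e^{f_1},\ldots,e^{f_r})\ge r+1$.*

## 3 Irrational $p$

For irrational $p$ the dependence of the time on the data cannot be removed, even if only the number of level sets is wanted.

**Theorem 3.1** *Let $p>1$ be irrational. Consider the linear order with data values $2,1,0,3,2,1$ and weights $\mu,1,1,1,1,\nu$. For every elementary algorithm that decides whether the $L_p$ isotonic regression is constant, and every $T$, there is a nonempty open set of weights $(\mu,\nu)$ on which it takes more than $T$ steps.*

*Proof* The data has the form $AB$, with three values in each list. For $1<t<2$ and $0\le j\le3$ let $L_j=\log|t-j|$ and $X_j=e^{sL_j}$. By (1), both means equal $t$ when $(\mu,\nu)$ is

$$\bar\mu(t)=\frac{X_0+X_1}{X_2},\qquad \bar\nu(t)=\frac{X_2+X_3}{X_1}. \tag{2}$$

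Let $\Gamma$ be this curve. The mean of $A$ is strictly increasing in $\mu$, so by Lemma 2.1 both answers occur in every neighborhood of a point of $\Gamma$. It therefore suffices to show that, for every $i$, some point of $\Gamma$ has a neighborhood that is regular for $i$ steps. For a function $f$ of $(\mu,\nu)$, let $\bar f$ be its restriction to an arc of $\Gamma$, viewed as a function of $t$.

*The functions on $\Gamma$.* Let $E=\mathbb C(t,L_0,\ldots,L_3,X_0,\ldots,X_3)$ and $k=\mathbb C(\bar\mu,\bar\nu)$. Differentiation shows that no nontrivial real combination of the $L_j$ is constant. Since $s$ is irrational, the eight functions $L_j,sL_j$ are independent modulo constants, and Theorem 2.3 gives $\mathrm{tr}\,E=9$.

Since $X_0=\bar\mu X_2-X_1$ and $X_3=\bar\nu X_1-X_2$, the nine functions $\bar\mu,\bar\nu,t,L_0,\ldots,L_3,X_1,X_2$ generate $E$. They are thus algebraically independent. In particular, $\mathrm{tr}\,k=2$, and $k$ is algebraically closed in $E$. Further, for integers $g_j,h_j$, not all 0,

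$$\sum_j(g_j+h_js)L_j\notin k \qquad\text{and}\qquad \prod_j(t-j)^{g_j}X_j^{h_j}\notin k. \tag{3}$$

The first holds because some $g_j+h_js\neq 0$. The second holds because the eight factors $t-j$, $X_j$ are pairwise nonproportional linear polynomials in $k[t,X_1,X_2]$.

*The invariant.* Suppose $U$ is regular for $i$ steps and contains an arc of $\Gamma$. Only an exp or log step can raise $\mathrm{tr}\,K_i$. Each such step involves a pair $u,e^u$, one being the argument and the other the result. Let $u_1,\ldots,u_r$ come from the steps that raised it, so that $\mathrm{tr}\,K_i=r+2$. We maintain:

$(*)$ *The functions $\bar u_1,\ldots,\bar u_r$ and $L_j,sL_j$, $0\le j\le3$, are independent modulo constants.*

This is true initially. By Theorem 2.3, $(*)$ implies that $\bar R_i$ has transcendence degree at least $r$ over $E$, and hence over $k$. There are two consequences.

First, $\mathrm{tr}\,\bar R_i\ge r+2=\mathrm{tr}\,R_i$. A quotient of a finitely generated domain by a nonzero prime ideal has smaller transcendence degree. Thus restriction to $\Gamma$ is injective on $R_i$, and it extends to $K_i$.

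Second, $\bar K_i\cap E=k$. For if $h$ is in the intersection, then $\bar K_i$ has transcendence degree at least $r$ over $k(h)\subseteq E$. This forces $\mathrm{tr}\,k(h)\le2$, so $h\in k$.

*The next step.* The algorithm has not halted, since both answers occur in $U$. By injectivity, the function $f$ of Lemma 2.2 is nonzero at some point of the arc. Replace $U$ by a neighborhood of that point which is regular for $i+1$ steps, and shorten the arc.

It remains to check $(*)$ when step $i+1$ raises the transcendence degree, with pair $u,e^u$. If $(*)$ fails then there is an integer combination $v=cu+\sum c_lu_l$, with $c\ne0$, such that

$$\bar v=\sum_j(g_j+h_js)L_j+\text{constant}$$

for some integers $g_j,h_j$. One of $u,e^u$ is in $R_i$, so one of $v,e^v$ is in $K_i$. Its restriction lies in $\bar K_i\cap E=k$. By (3) all $g_j$ and $h_j$ are 0, so this restriction is constant, and by injectivity $v$ is constant on $U$. But then $u$ and $e^{cu}$ are both in $K_i$, and the step did not raise the transcendence degree. □

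Since the set of weights is open, restricting to rational weights does not help.

## 4 Rational $p$

For rational $p$ bounded algorithms exist, and the degree they need can be determined exactly.

We use the uniform position theorem [1, Chap. III], [9]. Let $\Gamma$ be an irreducible complex projective curve of degree $e$, and let the $w_j$ be indeterminates. Then the hyperplane $\sum w_jX_j=0$ meets $\Gamma$ in $e$ points, and the Galois group of these points over $\mathbb C(\mathbf w)$ is the symmetric group $S_e$.

**Theorem 4.1** *Let $p-1=a/b>0$ in lowest terms, $n\ge3$, and $d\ge4$. If $d\ge ab^{n-2}$ then for every DAG of $n$ vertices a bounded elementary algorithm of degree $d$ determines the $L_p$ regression values. If $d<ab^{n-2}$ then there is no such algorithm for the linear order.*

*Proof* Let $e=ab^{n-2}$, and first suppose $d\ge e$. It suffices to compute the mean of every subset, since one can then try all partitions of the vertices.

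After equal values are combined, a subset has $m\le n$ values, and we may assume $m\ge2$. Evaluating (1) at them either finds the mean or places it between two consecutive values. On that interval $F=T_1+\cdots+T_m$, where each $T_j^b$ is a polynomial in $t$ of degree $a$. Form the product of $T_1+\zeta_2T_2+\cdots+\zeta_mT_m$ over all $b$th roots of unity $\zeta_2,\ldots,\zeta_m$. By symmetry and homogeneity this is an integer form of degree $b^{m-2}$ in the $T_j^b$ when $b>1$, and it is $F$ when $b=1$. Hence it is a polynomial in $t$ of degree $\le e$ which vanishes at the mean.

This polynomial is nonzero. For $b=1$ that is because $F$ is strictly increasing. For $b>1$ the $T_j$ are linearly independent, since their Wronskian is a nonzero multiple of the Vandermonde determinant of the numbers $1/(t-y_j)$. The mean is found by counting the real roots with a Sturm sequence and testing each in (1).

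Now suppose $d<e$, so $e\ge5$. Use data values $n-1,\ldots,1,0$, whose regression is constant, and let $\mathbf w$ range over the open set where the mean $t$ is in $(0,1)$. Let $X_j(t)=\mathrm{sgn}(t-j)|t-j|^{a/b}$, and let $\Gamma$ be the Zariski closure of the analytic arc $(X_0:\cdots:X_{n-1})$, $0<t<1$. This is an irreducible curve.

We claim that $\Gamma$ has degree $e$. With $x=1/t$, its function field is generated by

$$X_j/X_0=-(jx-1)^{a/b},\qquad 1\le j<n.$$

The field contains $(x-1)^a$ and $(2x-1)^a$. The Galois group of $\mathbb C(x)$ over $\mathbb C((x-1)^a)$ consists of rotations about 1, and only the identity fixes $(2x-1)^a$. So the field contains $x$. Since $\gcd(a,b)=1$, it is generated over $\mathbb C(x)$ by the $(jx-1)^{1/b}$, and by Kummer theory it has degree $b^{n-1}$ over $\mathbb C(x)$. Thus $x$ has $b^{n-1}$ poles, counted with multiplicity. Each $X_j/X_0$ has the same poles with $a/b$ times the multiplicity, which proves the claim.

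Suppose a bounded algorithm of degree $d$ finds $t$, and append steps computing the $X_j(t)$. By Lemma 2.2 some open set of weights is regular for all of the steps. By (1), one of the $e$ points of the hyperplane section then has its coordinates in the last field $K_i$. We obtain a contradiction by showing that the Galois group of these points over every $K_i$ contains the alternating group $A_e$, which fixes none of them.

This holds for $K_0=\mathbb C(\mathbf w)$. Each $K_i$ is closed under partial differentiation, and a step with result $\theta\notin K_i$ is of one of three kinds.

- If $\theta$ is transcendental over $K_i$, the group is unchanged.
- If $\theta$ is a root of a polynomial of degree $\le d$, the group is replaced by a subgroup of index $\le d$. But $A_e$ has no proper subgroup of index less than $e$.
- Otherwise $\theta$ is an exp or log that is algebraic over $K_i$. Let $z^l+c_{l-1}z^{l-1}+\cdots+c_0$ be its minimal polynomial, and differentiate the equation it gives for $\theta$. For a log this shows that $l\theta+c_{l-1}$ is constant, contradicting $\theta\notin K_i$. For an exp it shows that $\theta^l/c_0$ is constant. The extension is then cyclic, and $A_e$ has no nontrivial cyclic quotient.

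In each case the group still contains $A_e$. □

Combining this with Theorem 3.1 gives:

**Corollary 4.2** *Let $1<p<\infty$. Bounded elementary algorithms for the level sets exist for all DAGs iff $p$ is rational. Bounded elementary algorithms of degree 4 for the regression values exist for all DAGs iff $p\in\{2,3,4,5\}$.*

## 5 Constrained Data Values

In this section data values are in $\{0,\ldots,D\}$ and weights are in $\{1,\ldots,W\}$. Say that a class of data is *well separated* if there are $\alpha,\beta>0$ such that, on every DAG, the gap is at least $\alpha(nDW)^{-\beta}$.

For such a class, $O(\log nDW)$ stages of bisection confine each regression value to a closed interval shorter than half the gap. Two vertices then have the same value iff their intervals meet. With the stage times in [18], the level sets are found in $O(n\log nDW)$ time for trees and 2-dimensional grids.

### 5.1 Arbitrary Range

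**Theorem 5.1** *Let $1<p<\infty$.*

(a) *If $p$ is an integer then the class of all constrained data is well separated.*

(b) *If $p$ is not an integer then there is an $n_0$ such that, for all $n\ge n_0$ and $D\ge n^3$, there is unweighted data on a linear order of $n$ vertices whose regression has exactly two values $z<z'$, where*

$$\lfloor D/2\rfloor<z<z'\le\lfloor D/2\rfloor+D^{-n/30}.$$

In (b), every rational in $[z,z']$ has denominator at least $D^{n/30}$. Thus a rational partitioning value that separates the level sets has $\Omega(n\log D)$ bits, however it is chosen, and bisection of $[0,D]$ takes $\Omega(n\log D)$ stages. Up to a constant factor this is the length of the entire input.

The proof of (b) needs many powers $j^s$ with no small linear relation among them.

**Lemma 5.2** *Let $s>0$ not be an integer. For all sufficiently large $R$ there is a set $J\subseteq\{1,\ldots,R\}$ of size $\Omega(\sqrt R/\log R)$ such that the sums $\sum_{j\in J'}j^s$, for $J'\subseteq J$, are all different.*

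*Proof* Let $L=\lfloor R/2\rfloor$. Let $P(x)=\sum_{j=0}^{L-1}e_jx^j$ be nonzero, with $e_j\in\{-1,0,1\}$, and put $f(t)=\sum e_j(t+j)^s$. The derivative of $f$ of order $\lceil s\rceil$ is a nonzero multiple of

$$\int_0^\infty P(e^{-u})\,u^{\lceil s\rceil-s-1}e^{-tu}\,du .$$

A Laplace transform has no more zeros than its integrand has sign changes [14, Part V]. Borwein, Erdélyi and Kós [6] showed that a polynomial of degree $\le L$, with coefficients of modulus $\le1$ and constant term of modulus 1, has $O(\sqrt L)$ zeros in $[-1,1]$. Apply this to $P$ divided by its lowest power of $x$. By Rolle's theorem there is an $M=O(\sqrt R)$, independent of $P$, such that $f$ has fewer than $M$ positive zeros.

Consequently a set $S\subseteq\{0,\ldots,L-1\}$ is determined by the $M$ numbers $\sum_{j\in S}(t+j)^s$, $t=1,\ldots,M$. For large $R$ each of these is a subset sum of $\{1^s,\ldots,R^s\}$. If there are $N$ different subset sums then $N^M\ge2^L$, so $\log N=\Omega(\sqrt R)$.

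Let $J$ be a maximal set whose subset sums are all different. By maximality every $i^s$, $i\le R$, is a combination of the $j^s$, $j\in J$, with coefficients in $\{-1,0,1\}$. Hence $N\le(2R+1)^{|J|}$. □

*Proof of Theorem 5.1* (a) Between consecutive integers, (1) is a nonzero integer polynomial of degree $\le s$, and the absolute values of its coefficients sum to at most $nW(D+1)^s$. So any two means are roots of an integer polynomial of degree $l\le2s$ for which this sum is $S\le(nW)^2(D+1)^{2s}$. Unequal roots of such a polynomial differ by at least $c_l(S+1)^{-l}$, where $c_l>0$ depends only on $l$ [17].

(b) Let $R=\lfloor D/2\rfloor$ and $h=\lfloor(n-5)/4\rfloor$, and take $J$ from Lemma 5.2. Since $h\le D^{1/3}$, for large $n$ the number of $h$-element subsets of $J$ is at least $(|J|/h)^h\ge D^{h/7}$. Their sums are different and lie in $[0,D^p]$, so two of them, $J_1$ and $J_2$, satisfy

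$$0<\eta=\sum_{j\in J_1}j^s-\sum_{j\in J_2}j^s\le2D^{p-h/7}.$$

Let $B$ consist of $R+j$ for $j\in J_1$, $R-j$ for $j\in J_2$, and $R\pm1$. Its function (1) has $F(R)=-\eta$. For $0\le x\le1$, the value $R-1$ alone gives $F(R+x)-F(R)\ge sx/2$. Therefore, for large $n$,

$$R<\mathrm{mean}(B)\le R+2\eta/s\le R+D^{-n/30}.$$

Let $A$ consist of a copy of $B$ and $n-4h-4\ge1$ copies of $R$. Its mean is strictly between $R$ and $\mathrm{mean}(B)$. Now apply Lemma 2.1 to $AB$, which has $n$ vertices. □

### 5.2 Few Distinct Values

The example above uses many distinct data values. When their number is fixed, the result for binary data extends to almost every $p$, in the sense of Lebesgue measure.

**Theorem 5.3** *For almost every $p>1$, and for every rational $p>1$, the following holds. For each $m$, the class of constrained data with at most $m$ distinct values is well separated.*

It suffices to consider exactly $m\ge2$ values. Let $H=nDW$. Two level sets are described by integers $0\le y_1<\cdots<y_m\le H$ and nonzero vectors $\mathbf w,\mathbf w'\in\{0,\ldots,H\}^m$ giving the total weight on each value. Write $F(t,s)$ and $F'(t,s)$ for their functions (1), and $t(s)$ and $t'(s)$ for their means. Primes do not denote derivatives here.

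We will show that $g(s)=F'(t(s),s)$ is rarely small. The first lemma is standard, and reduces this to a bound on derivatives.

**Lemma 5.4** *Let $K\ge1$ and $\Lambda\ge1$, and let $g$ be smooth on an interval of length $\le\Lambda$. Suppose that at every point $\max_{0\le k\le K}|g^{(k)}|\ge1/\Lambda$ and $\max_{0\le k\le K+1}|g^{(k)}|\le\Lambda$. Then $\{|g|<\delta\}$ has measure $O(\Lambda^4\delta^{1/K})$, where the implied constant depends on $K$.*

*Proof* We may assume $2\Lambda\delta\le1$. Cut the interval into $O(\Lambda^3)$ pieces of length $\le1/(2\Lambda^2)$. On each piece, some one $k\le K$ has $|g^{(k)}|\ge1/(2\Lambda)$ throughout. If $k=0$ the piece contributes nothing. Otherwise it contributes $O((\Lambda\delta)^{1/k})$, because $|g^{(k)}|\ge\lambda$ on an interval implies that $\{|g|<\delta\}$ has measure $O((\delta/\lambda)^{1/k})$ [7]. □

Put $L_j=\log|t-y_j|$ and $X_j=\mathrm{sgn}(t-y_j)|t-y_j|^s$. While $t=t(s)$ avoids the data values, the derivatives with respect to $s$ are

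$$\dot t=-\frac{\sum w_jX_jL_j}{s\sum w_jX_j/(t-y_j)},\qquad \dot L_j=\frac{\dot t}{t-y_j},\qquad \dot X_j=X_j(L_j+s\dot L_j). \tag{4}$$

Now regard $\omega=(s,t,\mathbf L,\mathbf X,\mathbf y,\mathbf w,\mathbf w')$ as a list of unrelated real variables, and (4) as a rational vector field in which $\dot s=1$ and $\mathbf y,\mathbf w,\mathbf w'$ are constant. Let $G_k(\omega)$ be the $k$th derivative of $\sum w'_jX_j$ along this field. Let $\Omega$ be the semialgebraic set where:

- $s>0$, and $X_j(t-y_j)>0$ for all $j$,
- the $y_j$ are distinct and the $L_j$ are distinct,
- $\mathbf w\ge0$, $\sum w_jX_j=0$, and $\mathbf w,\mathbf w'$ are linearly independent.

The denominators in (4) are nonzero on $\Omega$. Let $\|\omega\|$ be the largest absolute value among the coordinates of $\omega$ and the reciprocals of the following: $s$, $t-y_j$, $X_j$, $y_i-y_j$ and $L_i-L_j$ for $i\ne j$, and the largest absolute $2\times2$ minor of $(\mathbf w,\mathbf w')$.

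**Lemma 5.5** *There are $K\ge1$ and $c$, depending only on $m$, such that for all sufficiently large $N$, every $\omega\in\Omega$ with $\|\omega\|\le N$ satisfies*

$$\max_{k\le K}|G_k(\omega)|\ge N^{-c}\qquad\text{and}\qquad\max_{k\le K+1}|G_k(\omega)|\le N^c.$$

*Proof* The $G_k$ lie in the polynomial ring localized at the denominators in (4). This ring is Noetherian, so for some $K$ they all lie in the ideal generated by $G_0,\ldots,G_K$. We claim that $G_0,\ldots,G_K$ have no common zero in $\Omega$.

Suppose they have one, and take the analytic solution of (4) through it. Along this solution,

$$\sum w_jX_j=\sum w'_jX_j=0. \tag{5}$$

The first sum is conserved by (4), and all derivatives of the second vanish at the initial point. Also by (4), $X_j$ is a nonzero constant multiple of $e^{sL_j}$, and $e^{L_j}$ is a constant multiple of $t-y_j$. If $t$ were constant then the $L_j$ would be distinct constants, making the $X_j$ linearly independent and contradicting (5).

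So $t$ is not constant. The $L_j$ are then independent modulo constants, and by Theorem 2.3 the functions $t,L_1,\ldots,L_m$ are algebraically independent. Let $\rho$ be the dimension of the space of rational linear relations, modulo constants, among the $2m$ functions $L_j,sL_j$. Theorem 2.3 and (5) give

$$2m-\rho+1\le\mathrm{tr}\,\mathbb C(s,t,\mathbf L,\mathbf X)\le\mathrm{tr}\,\mathbb C(s,t,\mathbf L)+m-2. \tag{6}$$

The right side is at most $2m$, so $\rho\ge1$. A nontrivial relation has the form $sP(\mathbf L)=Q(\mathbf L)$, where $P$ is a nonzero linear form and $Q$ has degree $\le1$. Thus $s\in\mathbb C(\mathbf L)$, the right side of (6) is $2m-1$, and $\rho\ge2$.

Hence there are relations $sP_1=Q_1$ and $sP_2=Q_2$ with $P_1,P_2$ not proportional. By algebraic independence, $P_1Q_2=P_2Q_1$ as polynomials. So $P_1$ divides $Q_1$, which makes $s$ constant. This contradiction proves the claim.

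The set $\{\omega\in\Omega:\|\omega\|\le N\}$ is compact. The minimum of $\max_{k\le K}|G_k|$ on it, and the maximum of $\max_{k\le K+1}|G_k|$, are therefore positive semialgebraic functions of $N$. Such functions eventually lie between $N^{-c}$ and $N^c$ for some $c$ [5, Sect. 2.6]. □

*Proof of Theorem 5.3* Restrict $s$ to a compact interval $I\subset(0,\infty)$, and let $H$ be large. Implied constants depend on $m$ and $I$. Fix $\mathbf y,\mathbf w,\mathbf w'$, and call a subset of $I$ *small* if it has measure $O(H^{-3m-2})$. We show that, outside a small set,

$$t(s)=t'(s)\quad\text{or}\quad|t(s)-t'(s)|\ge H^{-O(1)}. \tag{7}$$

We may assume that $\mathbf w,\mathbf w'$ are linearly independent, since otherwise $t=t'$. Let $\gamma=\min(1,\min I)$. For $x,x'\in[0,H]$ with $|x-x'|\le1$,

$$|F(x,s)-F(x',s)|\le H^{O(1)}|x-x'|^\gamma, \tag{8}$$

and similarly for $F'$.

Let $Z$ be the set of midpoints $(y_i+y_j)/2$, $i\le j$, which includes the data values. For $z\in Z$, $F(z,s)$ is a sum of at most $m$ terms $c_rr^s$, where the $r$ are distinct multiples of $1/2$ in $[1/2,H]$ and the $c_r$ are integers with $|c_r|\le H$. If all $c_r$ are 0 then $t(s)=z$ for all $s$. Otherwise, the successive derivatives in $s$ are obtained from the vector $(c_rr^s)$ by a Vandermonde matrix whose nodes $\log r$ are at least $1/(2H)$ apart. Lemma 5.4 then applies with $K=m$ and $\Lambda=H^{O(1)}$.

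The same is true of $F'$. Using (8), there is thus a constant $C$ such that, outside a small set, for each $z\in Z$ each of $t,t'$ either equals $z$ identically or is at least $H^{-C}$ from $z$. This proves (7) when $t$ is identically a point of $Z$.

It remains to consider the set of $s\in I$ where $t(s)$ is at least $H^{-C}$ from $Z$. This set is a union of $O(1)$ intervals, because for fixed $x$ the exponential sum $F(x,s)$ is identically 0 or has fewer than $m$ zeros. On it the distances $|t-y_j|$ differ from each other by at least $H^{-C}$, so $|L_i-L_j|\ge H^{-C-1}$. Therefore $\omega\in\Omega$ and $\|\omega\|\le H^{O(1)}$. Since $g^{(k)}(s)=G_k(\omega)$, Lemmas 5.5 and 5.4 show that $|g(s)|\ge H^{-O(1)}$ outside a small set. As $F'(t'(s),s)=0$, (8) now gives (7).

There are at most $(H+1)^{3m}$ choices of $\mathbf y,\mathbf w,\mathbf w'$, so the set of $s\in I$ where (7) fails for some choice has measure $O(H^{-2})$. By the Borel–Cantelli lemma, for almost every $s$ it fails for only finitely many $H$, and these are absorbed in $\alpha$. Countably many choices of $m$ and $I$ cover all cases.

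Finally, let $p$ be rational. By quantifier elimination [5], the graph of $t-t'$ as a function of $(\mathbf y,\mathbf w,\mathbf w')$ is defined by the signs of finitely many integer polynomials. For a given input, one of them vanishes at $t-t'$ without vanishing identically in its last variable, since otherwise the function would take an interval of values there. Its coefficients are integers of size $H^{O(1)}$, so its nonzero roots have modulus at least $H^{-O(1)}$. □

### 5.3 Three Values

The exceptional set in Theorem 5.3 cannot be removed. For binary data the order of two means, and hence the level sets, do not depend on $p$. A third value can make the problem arbitrarily hard. Call a real number *polynomial-time computable* if it can be approximated to within $2^{-k}$ in time polynomial in $k$.

**Proposition 5.6** *Consider unweighted data with values in $\{0,1,2\}$ on a linear order, and let $T:\mathbb N\to\mathbb N$ be positive.*

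(a) *There is a $p\in(1,2)$ such that for infinitely many $n$ the gap can be less than $1/T(n)$.*

(b) *If $T$ is computable, there is a polynomial-time computable $p\in(1,2)$ for which no Turing machine finds the level sets in $O(T(n))$ time.*

*Proof* Let $\xi=3^s$. Let $A=(1,0)$, and let $B$ have $d$ copies of 2 and $c$ copies of 0. The means are $1/2$ and $2/(1+(c/d)^{1/s})$. Thus $AB$ has two level sets iff $c/d<\xi$, and for $2\le c/d<\xi<3$ the gap is $O(\xi-c/d)$.

For (a), take $\xi=2+\sum_i2^{-k_i}$, with the $k_i$ growing sufficiently fast, and let $c/d$ be a partial sum.

For (b) we use a diagonalization of the kind that separates approximations from Dedekind cuts in Ko [12]. List the Turing machines so that each occurs infinitely often, and start with $x_1=5/2$, $k_1=1$. In round $i$, write $x_i=c/d$ with $d=2^{k_i}$, and run the $i$th machine on $AB$ for $nT(n)$ steps. Let $k_{i+1}$ be the larger of $k_i+2$ and the total time used by the construction so far. Set $x_{i+1}=x_i-2^{-k_{i+1}}$ if the machine reported two level sets, and $x_{i+1}=x_i+2^{-k_{i+1}}$ otherwise.

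Let $\xi=\lim x_i$, which is in $(2,3)$. Then $\xi-x_i$ has the sign of $x_{i+1}-x_i$, so every machine is infinitely often wrong or too slow. To approximate $\xi$, run the construction for $k$ steps, and let $i$ be the first round whose simulation has not ended. Then $x_i$ has $O(k)$ bits, is determined by the completed simulations, and is within $2^{1-k}$ of $\xi$. So $\xi$, and hence $p=1+\log_3\xi$, is polynomial-time computable. □

## 6 Final Comments

Table 2 adds the results of this paper to those of Table 1.

**Table 2** Metrics for which exact results hold. The first three rows refer to bounded elementary algorithms, for all DAGs

| Data values | Result | Metrics |
|---|---|---|
| real | regression values, degree 4 | iff $p=2,3,4,5$ |
| real | regression values, some fixed degree | iff $p$ is an integer |
| real | level sets | iff $p$ is rational |
| $\{0,\ldots,D\}$ | well separated | iff $p$ is an integer |
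| at most $m$ distinct, $m\ge3$ fixed | well separated | almost all $p$ and all rational $p$, but not all $p$ |
| $\{0,1\}$ | well separated | all $p$ [18] |

The counting of transcendence degrees in Sect. 3 follows the way Ax's theorem is used in the study of exponential fields [11]. Here it shows that, although the curve of ties (2) has an elementary parametrization, no elementary computation can test which side of it a point is on.

Two questions remain for $p$ that is rational but not an integer. First, quantifier elimination shows that the level sets can be found by a bounded algorithm using only arithmetic and comparisons. Theorem 4.1 concerns the values, and it does not decide whether the number of steps for the level sets can be polynomial in $n$.

Second, Theorem 5.1(b) bounds precision and the number of bisection stages, not the time of every algorithm, and we have no matching upper bound. For $p=3/2$, taking $A=(R)$ and $B$ with values $R+a_i$ and $R-b_j$ shows that finding the level sets includes comparing $\sum\sqrt{a_i}$ with $\sum\sqrt{b_j}$. A bound polynomial in the input length would therefore also apply to sums of square roots. For almost every $p$ the question may be more accessible. The exponent $\beta$ in Theorem 5.3 is then finite, and by Theorem 5.1(b) it is $\Omega(m)$. Whether it is $O(m)$ is left open.
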